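# Inclusion in Finitely Ambiguous Pattern Languages with Regular Types Is Decidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies typed patterns whose types are regular languages. Such a pattern is *finitely ambiguous* if the number of ways in which it generates a word is bounded by a constant. Inclusion of pattern languages is known to be undecidable even without types. We prove that one can decide whether the language of an arbitrary pattern with regular types is contained in the language of a finitely ambiguous one, or in a finite union of such languages.

The result follows from a decision procedure for polynomial identities between the numbers of ways in which given patterns generate a word. The procedure also handles patterns constrained by word equations. It thus generalizes Makanin's theorem, which it does not use. For a finite set of regular types without the empty word and a given bound on the ambiguity, it yields computable characteristic samples and a learner from positive data that never overgeneralizes. No complexity upper bound is claimed.

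## 1 Introduction

A pattern, as defined by Angluin [1], is a string of terminal symbols and variables. It generates the words obtained by replacing the variables with terminal strings, using the same string for all occurrences of a variable. Koshiba [20] added *types*, which restrict the strings allowed for each variable. Typed patterns can thus describe records in which each field has a prescribed format and some fields are repeated.

Geilke and Zilles [10] extended the learning algorithm of Lange and Wiehagen [22] to collections of types that have *type witnesses*. These are words that permit unique decompositions, and from which one can build a finite set of examples that identifies the target pattern. Mousawi and Zilles [25] study such sets for relational patterns. The strongest requirement of this kind is Angluin's [2]: a finite subset of $L$ is a *characteristic sample* if every language in the class that contains it contains all of $L$. A learner that has seen such a sample can generalize to $L$ without risk.

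Computing characteristic samples would decide inclusion. However, inclusion of pattern languages is undecidable [18], even over any fixed alphabet with at least two letters [8, 4]. Type witnesses do not help here, since the single type $\Sigma^+$ has one. With regular types that may contain the empty word, equivalence is undecidable as well [26]. The classical decidable cases, such as terminal-free erasing patterns [18] or patterns without repeated variables, give up either terminals or repetitions. See [15] for a recent overview.

The present article keeps the idea of unique decomposition, but imposes it on the pattern and leaves the regular types unrestricted. In fact, it suffices that every word has boundedly many decompositions. This is the finite ambiguity studied by Mateescu and Salomaa [24]. For patterns with regular types, we show that

- inclusion of an arbitrary pattern language in a finite union of finitely ambiguous ones is decidable, with no bound on the number of variables or repetitions (Theorem 14);
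- for arbitrary patterns $P$ and $Q$, it is decidable whether every word of $L(P)$ is generated by $Q$ in *exactly* one way (Corollary 15), although "in *at least* one way" is undecidable;
- for a finite set of types contained in $\Sigma^+$ and a given bound on the ambiguity, characteristic samples are computable and strongly monotonic learning is possible (Theorem 16);
- the decidability results persist when the variables are related by word equations (Theorem 17), while inclusion in a finite union is undecidable for linear ambiguity (Proposition 18).

Stearns and Hunt [28] used counting to solve inclusion efficiently for boundedly ambiguous automata, and we follow that lead. Let $N_P(w)$ be the number of ways in which $P$ generates $w$. If $N_Q\le k$, then $L(P)\subseteq L(Q)$ holds exactly when
$$N_P\,(N_Q-1)\cdots(N_Q-k)$$
vanishes on all words. The difficulty lies in the products. Already the question whether $N_PN_Q$ vanishes is a word equation problem with regular constraints, of the kind solved by Makanin [23] and Schulz [27]. Inclusion requires comparing the *numbers* of solutions of several such equations on every word. Theorem 9 does this. The closest result we know is that of Ciobanu and Zetzsche [5], who decide word equations with inequations between finite-state counting functions such as lengths. The functions considered here may in addition compare factors of unbounded length.

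Two ideas in the proof come from earlier work. We compress words along a randomly chosen bipartition of the alphabet, as in Jeż's recompression [17], using a synchronizing factorization in the spirit of [19]. We also derive a finiteness statement in linear algebra from Higman's lemma, a method due to Cohen [6]; related chain conditions are applied to register automata in [3]. The two ideas fit together because our compression acts linearly on solution counts for *all* words over the compressed alphabet.

## 2 Preliminaries and Background

Throughout, $\Sigma$ is a finite alphabet, $\epsilon$ is the empty word, and $0\in\mathbb N$. Regular languages are given by finite automata. For a word $z$, we write $z[i]$ for its $i$-th letter, $z[i,j]$ for the factor $z[i]\cdots z[j]$, and $|z|_a$ for the number of occurrences of the letter $a$. We put $z[i,i-1]=\epsilon$.

A *run* is a maximal interval of positions carrying the same letter. A *cut* of $w$ is a number $c\in\{0,\dots,|w|\}$. The factor between two cuts $c\le c'$ is $w(c,c')=w[c+1,c']$.

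We use two classical facts.

**(F1)** (Higman [13].) Let $D$ be finite, and order $D\times\mathbb N$ by $(d,n)\le(d',n')$ iff $d=d'$ and $n\le n'$. A finite list $(\ell_1,\dots,\ell_r)$ over $D\times\mathbb N$ *embeds* in $(\ell'_1,\dots,\ell'_s)$ if there is a strictly increasing map $\iota$ with $\ell_i\le\ell'_{\iota(i)}$ for all $i$. Every infinite sequence of such lists has an infinite subsequence in which each list embeds in all later ones.

**(F2)** (Ginsburg and Spanier [11], with Ito [14] or Eilenberg and Schützenberger [7].) Every subset of $\mathbb N^d$ definable in Presburger arithmetic is a finite disjoint union of sets
$$\{v_0+k_1v_1+\dots+k_lv_l\mid k_1,\dots,k_l\in\mathbb N\},$$
where $v_0,\dots,v_l\in\mathbb N^d$ and $v_1,\dots,v_l$ are linearly independent. Since Presburger arithmetic is decidable, such a decomposition can be found from a defining formula by exhaustive search.

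### 2.1 Typed Pattern Languages and Ambiguity

Let $X=\{x_1,x_2,\dots\}$ be a set of variables disjoint from $\Sigma$. *All types in this article are regular.*

**Definition 1** A *typed pattern* is a pair $P=(p,T)$, where $p\in(\Sigma\cup X)^+$ and $T$ assigns a regular language $T(x)\subseteq\Sigma^*$ to each variable $x$ of $p$. Its *length* is $|p|$. A *parse* of $w\in\Sigma^*$ assigns a word $\theta(x)\in T(x)$ to each variable $x$ of $p$, such that substituting these words in $p$ yields $w$. We write $N_P(w)$ for the number of parses of $w$, and put
$$L(P)=\{w\in\Sigma^*\mid N_P(w)>0\}.$$
$P$ is *$k$-ambiguous* if $N_P(w)\le k$ for all $w$. It is *unambiguous* if it is 1-ambiguous, and *finitely ambiguous* if it is $k$-ambiguous for some $k$.

Types may contain $\epsilon$, so both erasing and non-erasing patterns are covered.

**Example 2**

1. If consecutive occurrences of variables are always separated by a terminal that occurs in no word of any type, then the pattern is unambiguous.
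2. If all variables but one have finite types, then the pattern is finitely ambiguous.
3. For distinct $a,b\in\Sigma$, the pattern $x_1ax_2\,x_1bx_2$ is unambiguous for any choice of types. The two halves of a generated word differ in exactly one position, and this position determines the parse.

### 2.2 Learnability

In Gold's model [12], a learner reads an enumeration of a target language and outputs a hypothesis after each word. It learns a class from positive data if, on every enumeration of every non-empty language in the class, its hypotheses converge to a correct one.

**Definition 3** (cf. Angluin [2], Jantke [16]) Let $\mathcal L$ be a class of languages.

1. A finite set $S\subseteq L$ is a *characteristic sample* for $L$ with respect to $\mathcal L$ if $S\subseteq L'$ implies $L\subseteq L'$ for all $L'\in\mathcal L$.
2. A learner for $\mathcal L$ is *strongly monotonic* if, on every enumeration of a language in $\mathcal L$, each hypothesized language is contained in the next.

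A strongly monotonic learner never hypothesizes a word outside the target. Characteristic samples for the class of all untyped non-erasing pattern languages cannot be computed, since they would reduce inclusion to finitely many membership tests.

## 3 Counting Terms and Profiles

We first define a class of functions that contains every $N_P$ and is closed under sums and products. Square brackets around a condition denote its truth value, 0 or 1.

**Definition 4** A *counting term* is an expression in a word $w$ and in variables ranging over the cuts of $w$. The *atoms* are
$$[c=0],\qquad [c=|w|],\qquad [w(c,c')\in R],\qquad [w(c,c')=w(d,d')],$$
where $R$ is regular. An atom has value 0 if one of its factors is undefined, that is, if $c>c'$ or $d>d'$. Counting terms are built from atoms and rational constants by addition, multiplication, and summation $\sum_{c=0}^{|w|}$ over a cut variable. A term without free cut variables is *closed*. It defines a function from $\Sigma^*$ to $\mathbb Q$.

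**Proposition 5** *For every typed pattern $P$, one can construct a closed counting term that defines $N_P$.*

*Proof.* Let $P=(p,T)$ and $n=|p|$. Put $R_i=T(p[i])$ if $p[i]$ is a variable, and $R_i=\{p[i]\}$ otherwise. Parses correspond bijectively to the sequences of cuts they induce. Hence $N_P(w)$ equals
$$\sum_{c_0,\dots,c_n}[c_0=0]\,[c_n=|w|]\prod_{i=1}^n[w(c_{i-1},c_i)\in R_i]\prod_{\substack{i<j\\ p[i]=p[j]\in X}}[w(c_{i-1},c_i)=w(c_{j-1},c_j)].\qquad\square$$

Compression will create new letters, so we need an unlimited supply of them. Fix a finite monoid $M$ and an integer $B\ge1$, and let $\Omega=M\times\mathbb N$. The *color* of a letter $(m,i)\in\Omega$ is $m$. Colors extend to a morphism $\mu:\Omega^*\to M$. A *renaming* is a color-preserving injection from a set of letters into $\Omega$.

A *name* is a pair $\alpha=(b,d)$ with $1\le b\le B$ and $-2\le d\le2$. Given $z\in\Omega^*$ and $\mathbf i=(i_1,\dots,i_B)\in\{1,\dots,|z|\}^B$, this name denotes the position $i_\alpha=i_b+d$. It is *present* if $1\le i_\alpha\le|z|$.

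**Definition 6** The *view* of $(z,\mathbf i)$ records

1. which names are present and, for any present $\alpha,\beta$, whether $i_\alpha\le i_\beta$;
2. the color of $z[i_\alpha,i_\beta]$, for each pair of present names with $i_\alpha\le i_\beta$;
3. for any two such pairs, whether the corresponding factors are equal;
4. the letter $z[i_\alpha]$, for each present name $\alpha$.

Items 1–3 form the *shape* of the view. The *profile* of $z$ is the element
$$\pi(z)=\sum_{\mathbf i\in\{1,\dots,|z|\}^B}\mathrm{view}(z,\mathbf i)$$
of the free abelian group $V$ generated by all views. In particular, $\pi(\epsilon)=0$.

There are finitely many shapes, and hence finitely many views over any finite set of letters. A renaming $\iota$ acts on views by changing item 4, and $\pi(\iota(z))=\iota(\pi(z))$.

**Definition 7** For $y,z\in\Omega^*$, write $y\prec z$ if $|y|<|z|$ and $|y|_a\le|z|_a$ for all $a\in\Omega$. Let $V(z)$ be the subgroup of $V$ generated by $\{\pi(y)\mid y\prec z\}$. The word $z$ is *reducible* if $\pi(z)\in V(z)$, and *irreducible* otherwise.

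Only finitely many words $y$ satisfy $y\prec z$. Reducibility can therefore be decided by solving a system of linear equations over $\mathbb Z$. It is invariant under renaming.

*Remark:* The letter counts in Definition 7 ensure that $y\prec z$ implies $h(y)\prec h(z)$ for every non-erasing morphism $h$. This would fail if we compared lengths only.

Every counting term is a linear function of a suitable profile. Let $\vdash$ be a new letter and $\Sigma'=\Sigma\cup\{\vdash\}$.

**Lemma 8** *Given a closed counting term $f$, one can compute $M$, $B$, and an identification of $\Sigma'$ with a subset of $\Omega$, such that some homomorphism $\Phi:V\to\mathbb Q$ satisfies, for all $a\in\Sigma'$ and $w\in\Sigma'^*$,*
$$\Phi(\pi(aw))=\begin{cases}f(w),&\text{if }w\in\Sigma^*,\\0,&\text{otherwise.}\end{cases}$$

*Proof.* Read $f$ as a term over $\Sigma'$ and multiply it by
$$\sum_{c,c'}[c=0]\,[c'=|w|]\,[w(c,c')\in\Sigma^*].$$
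The resulting term agrees with $f$ on $\Sigma^*$ and vanishes elsewhere. By renaming bound variables and inserting factors $\sum_c[c=0]=1$, we bring it into the form $\sum_{c_1,\dots,c_B}H$, where $H$ is a polynomial in atoms.

Choose a morphism from $\Sigma'^*$ to a finite monoid $M$ that recognizes all regular languages occurring in $H$. Identify the letters of $\Sigma'$ with distinct letters of $\Omega$ of the corresponding colors.

Let $z=aw$. The cuts $c_b$ of $w$ correspond bijectively to the positions $i_b=c_b+1$ of $z$. We have $c_b=0$ iff the name $(b,-1)$ is absent, and $c_b=|w|$ iff $(b,1)$ is absent. The factor $w(c_b,c_{b'})$ is undefined if $i_b>i_{b'}$, is empty if $i_b=i_{b'}$, and equals $z[i_b+1,i_{b'}]$ otherwise. Thus the view of $(z,\mathbf i)$ determines the value of every atom, and hence of $H$. Let $\Phi$ map each view arising in this way to that value of $H$, and all other views to 0. $\square$

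## 4 Deciding Inclusion of Typed Pattern Languages

Our first theorem says that every identity between counting terms can be checked on a computable finite set of words. It makes no assumption on ambiguity.

**Theorem 9** *Given a closed counting term $f$, one can compute $t\ge1$ such that every value $f(w)$ is an integer linear combination of the values of $f$ on words shorter than $t$. In particular, it is decidable whether $f$ vanishes on $\Sigma^*$.*

The proof rests on four lemmas. The first shows that irreducible words have bounded length, without providing a bound. The other three allow us to recognize when a search has reached a sufficient bound. All constructions are uniform in $M$ and $B$.

**Lemma 10** *For fixed $M$ and $B$, the lengths of irreducible words are bounded.*

*Proof.* Fix linear orders on the shapes and on the names. Let $z$ be irreducible. Order its distinct letters by first occurrence. Order the views over these letters first by shape, and then lexicographically by the letters at the present names. This is a finite linear order. The *leading view* of a non-zero combination of these views is the largest one with a non-zero coefficient.

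The coset $\pi(z)+V(z)$ consists of such combinations and does not contain 0. Choose an element $\rho(z)$ of the coset whose leading view $\tau(z)$ is as small as possible. Let $\gamma(z)\in\mathbb Z$ be the coefficient of $\tau(z)$ in $\rho(z)$.

Label each letter $a$ of $z$ with its color, the set of names at which $\tau(z)$ records $a$, and the number $|z|_a$. The first two components range over a fixed finite set. Listing the labels in the order of the letters thus gives a list as in (F1).

Suppose that there are irreducible words $z_1,z_2,\dots$ of strictly increasing lengths. After passing to a subsequence, all $\tau(z_i)$ have the same shape, and the list of $z_i$ embeds in that of $z_j$ whenever $i<j$. Such an embedding is an order-preserving renaming $\iota_{ij}$ from the letters of $z_i$ to those of $z_j$. By the choice of labels,
$$\iota_{ij}(\tau(z_i))=\tau(z_j)\qquad\text{and}\qquad\iota_{ij}(z_i)\prec z_j.$$
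Every $y\prec z_i$ then also satisfies $\iota_{ij}(y)\prec z_j$. Hence $\iota_{ij}(\rho(z_i))\in V(z_j)$. Since $\iota_{ij}$ preserves the order of views, this element has leading view $\tau(z_j)$, with coefficient $\gamma(z_i)$.

Every ascending chain of ideals of $\mathbb Z$ stabilizes. So for some $j$ there are integers $\lambda_i$ with $\gamma(z_j)=\sum_{i<j}\lambda_i\gamma(z_i)$. The element
$$\rho(z_j)-\sum_{i<j}\lambda_i\,\iota_{ij}(\rho(z_i))$$
belongs to $\pi(z_j)+V(z_j)$. It is either zero or has a leading view smaller than $\tau(z_j)$. Both are impossible. $\square$

**Lemma 11** *Given $r\ge1$, one can compute a number $g(r)$ such that every irreducible word with at most $r$ runs has length at most $g(r)$.*

*Proof.* Up to renaming, there are finitely many sequences $a_1,\dots,a_s$ of letters with $1\le s\le r$ and $a_j\ne a_{j+1}$. It suffices to treat one of them. For a vector $\mathbf n$ of $s$ positive integers, put $z(\mathbf n)=a_1^{n_1}\cdots a_s^{n_s}$.

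Let $\tau$ be one of the finitely many possible records of items 1–4 of Definition 6 over these letters. The set
$$S_\tau=\{(\mathbf n,\mathbf i)\mid \mathrm{view}(z(\mathbf n),\mathbf i)=\tau\}\subseteq\mathbb N^{s+B}$$
is effectively definable in Presburger arithmetic. To see this, distinguish cases according to which names are present, how their positions are ordered, and which runs contain them. Each case is described by linear inequalities. Within a case, each recorded factor has the form $a_j^{e_j}\cdots a_l^{e_l}$, with positive exponents that are affine functions of $(\mathbf n,\mathbf i)$. Two such factors are equal iff their sequences of letters and of exponents agree. Their colors are definable because $\mu(a)^e$ is ultimately periodic in $e$.

Decompose $S_\tau$ according to (F2). For $v\in\mathbb N^{s+B}$, let $v'$ consist of its first $s$ coordinates. Each $\mathbf n$ admits only finitely many $\mathbf i$, so $v'_1,\dots,v'_l$ are non-zero in every part of the decomposition. In commuting indeterminates $\xi=(\xi_1,\dots,\xi_s)$, the series $\sum_{(\mathbf n,\mathbf i)\in S_\tau}\xi^{\mathbf n}$ is therefore a finite sum of fractions
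$$\frac{\xi^{v'_0}}{(1-\xi^{v'_1})\cdots(1-\xi^{v'_l})}.$$

Let $\Delta=\sum_{\mathbf m}\Delta_{\mathbf m}\xi^{\mathbf m}$ be the product of all these denominators, over all $\tau$. It has integer coefficients and constant term 1. The product
$$\Delta\cdot\sum_{\mathbf n}\pi(z(\mathbf n))\,\xi^{\mathbf n}$$
is a polynomial with coefficients in $V$, and we can compute a bound $d$ on its total degree. If $n_1+\dots+n_s>d$, comparing coefficients gives
$$\pi(z(\mathbf n))=-\sum_{\mathbf m\neq0}\Delta_{\mathbf m}\,\pi(z(\mathbf n-\mathbf m)),$$
where the sum is restricted to those $\mathbf m$ for which all entries of $\mathbf n-\mathbf m$ are positive. Since $z(\mathbf n-\mathbf m)\prec z(\mathbf n)$, the word $z(\mathbf n)$ is reducible. $\square$

We next describe the compression. Let $A\subseteq\Omega$ be finite. A morphism $h:A^*\to\Omega^*$ is a *block code* if there are disjoint sets $\mathsf L,\mathsf R\subseteq\Omega$ such that the *blocks* $h(a)$, $a\in A$, are pairwise distinct words in $\mathsf L^+\mathsf R^+$, and $\mu(h(a))=\mu(a)$ for all $a\in A$. Blocks may be arbitrarily long.

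**Lemma 12** *For every block code $h:A^*\to\Omega^*$, there is a homomorphism $\Psi_h:V\to V$ with $\pi(h(y))=\Psi_h(\pi(y))$ for all $y\in A^*$.*

*Proof.* A position of $h(y)$ is specified by a position $j$ of $y$ and an offset $o\in\{1,\dots,|h(y[j])|\}$. Thus the tuples $\mathbf i$ of positions of $h(y)$ correspond bijectively to pairs $(\mathbf j,\mathbf o)$. The view $\tau$ of $(y,\mathbf j)$ determines which tuples $\mathbf o$ are allowed. We claim that, for fixed $h$, the view of $(h(y),\mathbf i)$ depends only on $\tau$ and $\mathbf o$.

Every block has length at least 2. Hence, for $|d|\le2$, the position $i_b+d$ either does not exist or lies in the block with index $j_b-1$, $j_b$, or $j_b+1$. Which case applies, and the offset within that block, follow from $o_b$ and from what $\tau$ records about the names $(b,-1)$, $(b,0)$, $(b,1)$. The relative order of these block indices, over all $b$, is also recorded in $\tau$. This determines items 1 and 4 of the view.

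Now consider a factor $u=h(y)[i_\alpha,i_\beta]$ whose endpoints lie in the blocks with indices $s\le s'$. If $s=s'$, then $u$ is explicitly determined, and it has no factor in $\mathsf{RL}$. If $s<s'$, then
$$u=u'\;h(y[s+1,s'-1])\;u'',$$
where $u'$ is an explicitly determined non-empty suffix of a block, and $u''$ is an explicitly determined non-empty prefix of a block. Each of $s,s'$ is within distance 1 of an entry of $\mathbf j$. So both $s+1$ and $s'-1$ are denoted by present names of $(y,\mathbf j)$. Therefore $\tau$ determines whether the middle word $y[s+1,s'-1]$ is empty, and it determines its color. This gives item 2.

In the case $s<s'$, split $u$ wherever a letter of $\mathsf R$ is followed by a letter of $\mathsf L$. The resulting pieces are exactly $u'$, the blocks of the middle word, and $u''$. Since distinct letters have distinct blocks, the word $u$ determines $u'$, $u''$, and the middle word. Consequently, two recorded factors are equal iff either

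- each lies within one block, and the two explicitly determined words agree, or
- each meets several blocks, and they have the same $u'$, the same $u''$, and the same middle word.

Equality of middle words can be read from $\tau$. This gives item 3 and proves the claim.

If $\tau$ is the view of some $(y,\mathbf j)$ with $y\in A^*$, let $\Psi_h(\tau)$ be the sum, over all allowed $\mathbf o$, of the view determined by $\tau$ and $\mathbf o$. Map all other views to 0. Summing over $\mathbf j$ proves the lemma. $\square$

Call a non-empty word *anchored* if its first letter occurs in it only once.

**Lemma 13** *Let $z$ be anchored and irreducible, with $|z|\ge2$. Then there is an anchored irreducible word $y$ such that $|y|<|z|$ and $z$ has at most $4|y|$ runs.*

*Proof.* Let $z$ have $r$ runs. Its first and last letters are distinct. Put the first into $\mathsf L$ and the last into $\mathsf R$, and assign every other letter of $z$ to $\mathsf L$ or $\mathsf R$ independently and uniformly at random. Any two distinct letters are separated with probability at least $1/2$. Hence, for some assignment, $z$ changes between $\mathsf L$ and $\mathsf R$ at least $(r-1)/2$ times. Fix such an assignment.

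The word $z$ is a product of $k$ words from $\mathsf L^+\mathsf R^+$, for some $k\le|z|/2$. It has exactly $2k-1$ changes, so $r\le4k-1$. Represent the distinct words among these $k$ factors by distinct letters of $\Omega$ of the same colors. This defines a block code $h$ and a word $y$ with $|y|=k$ and $h(y)=z$. Only the first block contains the first letter of $z$, so $y$ is anchored.

Suppose that $\pi(y)=\sum_{y'\prec y}\lambda_{y'}\pi(y')$ with integer coefficients. Each $y'$ uses only letters of $y$, so Lemma 12 gives
$$\pi(z)=\sum_{y'\prec y}\lambda_{y'}\,\pi(h(y')).$$
As $h(y')\prec z$, this contradicts the irreducibility of $z$. Hence $y$ is irreducible. $\square$

*Proof of Theorem 9.* We compute $t$ as follows.

**Algorithm 1.**

1. *Compute $M$ and $B$ as in Lemma 8, and set $t=1$.*
2. *Compute $g(4t)$ as in Lemma 11.*
3. *If there is an anchored irreducible word $z$ with $t<|z|\le g(4t)$, increase $t$ by 1 and go to Step 2.*
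4. *Return $t$.*

Step 3 is effective, since reducibility is decidable and there are finitely many words of each length up to renaming. The algorithm terminates by Lemma 10.

We claim that every anchored word longer than the returned value $t$ is reducible. Otherwise, let $z$ be a shortest counterexample. The word $y$ from Lemma 13 is anchored, irreducible, and shorter than $z$. Hence $|y|\le t$. Then $z$ has at most $4t$ runs, so $|z|\le g(4t)$. This contradicts the outcome of the last test in Step 3.

Let $w\in\Sigma^*$ with $|w|\ge t$. The word ${\vdash}w$ is anchored and longer than $t$, and hence reducible. Applying $\Phi$ from Lemma 8 expresses $f(w)$ as an integer linear combination of values $\Phi(\pi(y))$ with $y\prec{\vdash}w$. Each of these is either 0 or equal to $f(w')$ for some $w'\in\Sigma^*$ shorter than $w$. The theorem follows by induction on $|w|$. $\square$

We can now prove the main result. An empty intersection of languages is understood to be $\Sigma^*$.

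**Theorem 14** *There is an algorithm that, given arbitrary typed patterns $P_1,\dots,P_r$ and finitely ambiguous typed patterns $Q_1,\dots,Q_s$, all with regular types, decides whether*
$$L(P_1)\cap\dots\cap L(P_r)\ \subseteq\ L(Q_1)\cup\dots\cup L(Q_s).$$
*No bound on the ambiguity has to be supplied.*

*Proof.* By Proposition 5, the functions $F=\prod_iN_{P_i}$ and $G=\sum_jN_{Q_j}$ are defined by closed counting terms. A word $w$ belongs to the left-hand side iff $F(w)\neq0$, and to the right-hand side iff $G(w)\ne0$. We use Theorem 9 for the following tests.

**Algorithm 2.**

1. *Find the least $k\in\mathbb N$ such that $F\cdot\prod_{j=0}^k(G-j)$ vanishes on $\Sigma^*$.*
2. *Return "yes" if $F\cdot\prod_{j=1}^k(G-j)$ vanishes on $\Sigma^*$, and "no" otherwise.*

Step 1 terminates because $G$ is bounded. It establishes that $G(w)\in\{0,\dots,k\}$ for every word $w$ of the left-hand side. Step 2 then checks that the value 0 does not occur on these words. $\square$

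The algorithm only needs the $Q_j$ to have bounded ambiguity on the words of the left-hand side. Moreover, each maximal stretch of terminals and non-repeated variables may first be replaced by one variable of regular type. Ambiguity inside such stretches is therefore harmless.

**Corollary 15** *The following problems are decidable for patterns with regular types.*

1. *Inclusion and equivalence of Boolean combinations of languages of finitely ambiguous typed patterns.*
2. *Given arbitrary $P$ and $Q$, whether every word of $L(P)$ has exactly one parse under $Q$.*
3. *Given $Q$ and $k$, whether $Q$ is $k$-ambiguous.*

*Proof.* Statement 1 reduces to emptiness of a Boolean combination. In disjunctive normal form, each disjunct gives an instance of Theorem 14. For Statements 2 and 3, apply Theorem 9 to $N_P(N_Q-1)$ and to $\prod_{j=0}^k(N_Q-j)$, respectively. $\square$

Statement 3 is included for later use. It also follows from the Makanin–Schulz theorem; cf. [24].

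## 5 Extensions and Limits of the Presented Results

### 5.1 Characteristic Samples and Strongly Monotonic Learning

Let $\mathcal T$ be a finite set of regular subsets of $\Sigma^+$, and let $k\ge1$. For a finite set $\mathcal Q$ of typed patterns, let $L(\mathcal Q)$ be the union of their languages. Call $\mathcal Q$ *admissible* if it has at most $k$ members, each of which is $k$-ambiguous and has all its types in $\mathcal T$. Let $\mathcal L_{\mathcal T,k}$ be the class of languages of admissible sets.

**Theorem 16** *Let $\mathcal T$ be a finite set of regular subsets of $\Sigma^+$, and let $k\ge1$.*

1. *Given any finite set $\mathcal P$ of patterns with regular types, one can compute a characteristic sample $S_L$ for $L=L(\mathcal P)$ with respect to $\mathcal L_{\mathcal T,k}$. The sample depends only on the language $L$.*
2. *$\mathcal L_{\mathcal T,k}$ is learnable from positive data by a strongly monotonic learner, whose hypothesis is correct as soon as the data contain the sample of the target.*

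*Proof.* Up to the names of variables, there are finitely many admissible sets whose members have length at most $n$. They can be listed by Corollary 15. Since no type in $\mathcal T$ contains $\epsilon$, a member that generates $w$ has length at most $|w|$.

For Statement 1, start with $S=\emptyset$ and $n_0=0$, and perform rounds $j=0,\dots,k$. In round $j$, consider every admissible $\mathcal Q$, including the empty one, whose members have length at most $n_j$. Test $L\subseteq L(\mathcal Q)$ by Theorem 14. If the test fails, add the length-lexicographically least word of $L\setminus L(\mathcal Q)$ to $S$. After the round, let $n_{j+1}$ be the largest length of a word in $S$, or 0 if $S$ is empty. Let $S_L$ be the final set $S$.

Suppose that $\mathcal Q$ is admissible and $S_L\subseteq L(\mathcal Q)$, but $L\not\subseteq L(\mathcal Q)$. Let $\mathcal Q_j$ consist of the members of $\mathcal Q$ of length at most $n_j$. Round $j$ adds a word outside $L(\mathcal Q_j)$. Some member of $\mathcal Q$ generates this word, and that member lies in $\mathcal Q_{j+1}\setminus\mathcal Q_j$. After $k+1$ rounds we obtain $|\mathcal Q|\ge k+1$, a contradiction.

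Statement 2 follows by the standard construction, cf. [29]. The learner starts with the empty admissible set. Let $D$ be the set of words seen so far. If the current hypothesis does not generate all of $D$, the learner searches the admissible sets whose members are no longer than the longest word in $D$. It adopts one that satisfies
$$S_{L(\mathcal Q)}\subseteq D\subseteq L(\mathcal Q),$$
if there is one. Otherwise it keeps its hypothesis.

The sample of each hypothesized language is contained in the target $L^*$ and in every language adopted later. Hence the hypothesized languages form an ascending chain of subsets of $L^*$.

Now suppose that $S_{L^*}\subseteq D$. In an admissible set for $L^*$, keep only the members that generate a word of $D$. Their union contains $S_{L^*}$ and hence equals $L^*$. So the search succeeds if it is started. From then on the hypothesis generates $S_{L^*}$, equals $L^*$, and is never changed. $\square$

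### 5.2 Relational Patterns

In a relational pattern [9], the variables are constrained jointly. We consider pairs $P=(p,\varphi)$, where $\varphi$ is a Boolean combination of regular constraints $x\in R$ and word equations. The two sides of an equation are strings of terminals and variables of $p$. A parse of $w$ assigns words to the variables of $p$ so that $p$ yields $w$ and $\varphi$ holds. The function $N_P$, the language $L(P)$, and ambiguity are defined as before.

**Theorem 17** *Theorem 14 and Corollary 15 hold for relational patterns whose constraints are Boolean combinations of word equations and regular constraints on the variables of the pattern.*

*Proof.* It suffices to extend Proposition 5. Use the term given there with all types equal to $\Sigma^*$. Represent each variable by the factor at its first occurrence, and multiply the summand by the truth value of $\varphi$. Boolean connectives are polynomials and regular constraints are atoms, so only word equations remain to be expressed.

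Call a terminal, or an expression $w(c,c')$, a *piece*. For lists $U,W$ of pieces, we construct a counting term $E_{U,W}$. Whenever all pieces are defined, its value is 1 if the two concatenations are equal, and 0 otherwise. We use induction on the total number of pieces.

If one list is empty, test whether all pieces of the other are empty. If both lists begin with terminals, compare and remove them. Otherwise, by symmetry, let $U=uU'$ and $W=w(d,d')W'$. Equality requires exactly one of the following two cases.

- The piece $u$ is a prefix of $w(d,d')$. This case contributes
$$\sum_e[w(d,e)=u]\,[w(e,d')\in\Sigma^*]\;E_{U',\,w(e,d')W'}.$$
- The piece $w(d,d')$ is a proper prefix of $u$. If $u$ is a terminal, this case contributes $[w(d,d')\in\{\epsilon\}]\,E_{U,W'}$. If $u=w(c,c')$, it contributes
$$\sum_e[w(c,e)=w(d,d')]\,[w(e,c')\in\Sigma^+]\;E_{w(e,c')U',\,W'}.$$

In each sum at most one cut $e$ contributes, and each recursive call has fewer pieces. The sum of the two contributions is the required term. $\square$

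A formula $\varphi$ in $x_1,\dots,x_n$ is satisfiable iff $L(x_1\cdots x_n,\varphi)\ne\emptyset$. The case $r=1$, $s=0$ of the inclusion problem in Theorem 17 is thus the theorem of Makanin and Schulz [23, 27].

### 5.3 Lower Bounds

In Theorem 14, finite ambiguity cannot be relaxed to linear ambiguity, and an efficient algorithm cannot be expected. The first reduction below follows the method of [18], in which patterns describe the faulty computations of a counter machine.

**Proposition 18** *Let the alphabet and the regular types be part of the input.*

1. *It is undecidable whether $L(P)\subseteq L(Q_1)\cup\dots\cup L(Q_s)$, even if $P$ is unambiguous and $N_{Q_j}(w)\le|w|$ for all $j$ and $w$.*
2. *Deciding $L(P)\subseteq L(Q)$ is PSPACE-hard, even if both patterns are unambiguous and the types are given by deterministic automata.*

*Proof.* For Statement 1, take a two-counter machine whose transitions test the counters for zero and change each by at most 1. Use the letters $a,b,\#$ and one letter per transition. Let $R$ be the set of words
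$$\#\#\,C_0e_1C_1\cdots e_lC_l\,\#\#,\qquad C_i=a^{m_i+3}b^{n_i+3},$$
such that $m_0=n_0=0$, the transitions $e_1,\dots,e_l$ lead from the initial state to the halting state, and $(m_{i-1},n_{i-1})$ passes the tests of $e_i$. This set is regular. Let $P$ be a single variable of type $R$.

For each transition $e$, changing the first counter by $\delta\in\{-1,0,1\}$, take the pattern
$$x_1x_2\;x_3x_4\;x_5\;e\;x_3x_6\;b\,x_7.$$
Give $x_1$ and $x_7$ the type $\Sigma^+$, and give $x_2,x_3,x_5$ the types $\Sigma\setminus\{a\}$, $a^+$, $b^+$. For $(x_4,x_6)$, use either the types $(\{aa\},\,a^{3+\delta}a^*)$ or the types $(a^{3-\delta}a^*,\,\{aa\})$. These two typed patterns generate exactly those words of $R$ in which the first counter is too large or too small, respectively, after some occurrence of $e$.

For the second counter, use $x_1\,a\;x_3x_4\;e\;x_5\;x_3x_6\;x_2x_7$, with $a$ and $b$ exchanged in the types and with $\delta$ the change of that counter. In all these patterns, the position of the displayed $e$ determines the parse. Hence there are at most $|w|$ parses of $w$. The union of their languages contains $R$ iff the machine has no halting computation.

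For Statement 2, let $A_1,\dots,A_n$ be deterministic automata over an alphabet $\Gamma$ not containing $\#$. Let $P$ be $(x_1\#)^n$, with $x_1$ of type $\Gamma^+$. Let $Q$ be a single variable whose type consists of the words $u_1\#\cdots u_n\#$, with all $u_i\in\Gamma^+$, in which some $u_i$ is rejected by $A_i$. This type has a deterministic automaton of polynomial size, and both patterns are unambiguous. Inclusion holds iff the $A_i$ accept no common non-empty word, which is PSPACE-hard to decide [21]. $\square$

## 6 Conclusion

For regular types, inclusion of typed pattern languages becomes decidable once the containing pattern is finitely ambiguous. This holds for erasing and non-erasing patterns, for finite unions, and in the presence of word equations. For finitely many regular types without the empty word and a given ambiguity bound, it provides computable characteristic samples without any need for type witnesses.

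In contrast to the polynomial-time results of Geilke and Zilles [10], ours concern decidability only. Algorithm 1 terminates by Higman's lemma, and we have no elementary bound on its running time or on the size of the samples. Finding the complexity of the inclusion problem in Theorem 14 is the main question left open.

## References

1. Angluin, D.: Finding patterns common to a set of strings. J. Comput. Syst. Sci. 21, 46–62 (1980)
2. Angluin, D.: Inference of reversible languages. J. ACM 29, 741–765 (1982)
3. Bojańczyk, M., Klin, B., Moerman, J.: Orbit-finite-dimensional vector spaces and weighted register automata. In: LICS (2021)
4. Bremer, J., Freydenberger, D.D.: Inclusion problems for patterns with a bounded number of variables. Inform. Comput. 220–221, 15–43 (2012)
5. Ciobanu, L., Zetzsche, G.: Slice closures of indexed languages and word equations with counting constraints. In: LICS (2024). arXiv:2405.07911
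6. Cohen, D.E.: On the laws of a metabelian variety. J. Algebra 5, 267–273 (1967)
7. Eilenberg, S., Schützenberger, M.P.: Rational sets in commutative monoids. J. Algebra 13, 173–191 (1969)
8. Freydenberger, D.D., Reidenbach, D.: Bad news on decision problems for patterns. Inform. Comput. 208, 83–96 (2010)
9. Geilke, M., Zilles, S.: Learning relational patterns. In: ALT. pp. 84–98 (2011)
10. Geilke, M., Zilles, S.: Polynomial-time algorithms for learning typed pattern languages. In: LATA (2012)
11. Ginsburg, S., Spanier, E.H.: Semigroups, Presburger formulas, and languages. Pacific J. Math. 16, 285–296 (1966)
12. Gold, E.M.: Language identification in the limit. Inform. Control 10, 447–474 (1967)
13. Higman, G.: Ordering by divisibility in abstract algebras. Proc. London Math. Soc. (3) 2, 326–336 (1952)
14. Ito, R.: Every semilinear set is a finite union of disjoint linear sets. J. Comput. Syst. Sci. 3, 221–231 (1969)
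15. Jansen, K., Nowotka, D., Pirotton, L., Wambsganz, C., Wiedenhöft, M.: An analysis of decision problems for relational pattern languages under various constraints. arXiv:2610.07119 (2026)
16. Jantke, K.P.: Monotonic and non-monotonic inductive inference. New Generation Comput. 8, 349–360 (1991)
17. Jeż, A.: Recompression: a simple and powerful technique for word equations. J. ACM 63, article 4 (2016)
18. Jiang, T., Salomaa, A., Salomaa, K., Yu, S.: Decision problems for patterns. J. Comput. Syst. Sci. 50, 53–63 (1995)
19. Karhumäki, J., Mignosi, F., Plandowski, W.: The expressibility of languages and relations by word equations. J. ACM 47, 483–505 (2000)
20. Koshiba, T.: Typed pattern languages and their learnability. In: EuroCOLT. pp. 367–379 (1995)
21. Kozen, D.: Lower bounds for natural proof systems. In: FOCS. pp. 254–266 (1977)
22. Lange, S., Wiehagen, R.: Polynomial-time inference of arbitrary pattern languages. New Generation Comput. 8, 361–370 (1991)
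23. Makanin, G.S.: The problem of solvability of equations in a free semigroup. Math. USSR Sbornik 32, 129–198 (1977)
24. Mateescu, A., Salomaa, A.: Finite degrees of ambiguity in pattern languages. RAIRO Inform. Théor. Appl. 28, 233–253 (1994)
25. Mousawi, S.M., Zilles, S.: Positive characteristic sets for relational pattern languages. arXiv:2511.12039 (2025)
26. Nowotka, D., Wiedenhöft, M.: The equivalence problem of E-pattern languages with regular constraints is undecidable. arXiv:2411.07275 (2024)
27. Schulz, K.U.: Makanin's algorithm for word equations: two improvements and a generalization. In: IWWERT. pp. 85–150 (1990)
28. Stearns, R.E., Hunt III, H.B.: On the equivalence and containment problems for unambiguous regular expressions, regular grammars and finite automata. SIAM J. Comput. 14, 598–611 (1985)
29. Zeugmann, T., Lange, S., Kapur, S.: Characterizations of monotonic and dual monotonic language learning. Inform. Comput. 120, 155–173 (1995)
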